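# Knightian Robustness Beyond Single-Parameter Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *Knightian* players, who know their own valuations only up to an additive $\delta$ and may choose any undominated strategy. Values lie in $[0,1]$, and mechanisms may be probabilistic.

Every domain with $n$ players and a finite set $\mathcal A$ of allocations has a truthful mechanism that loses only $O(n(\delta\log|\mathcal A|)^{1/3})$ social welfare with such players. In combinatorial auctions with $m$ goods and a fixed number $n\ge2$ of players, the best loss of a finite mechanism tends to zero if and only if $\delta m$ does. The VCG mechanism is known to fail already when $\delta$ is of order $2^{-m}$.

We also characterize robustness for players who have a single value for an uncertain set of outcomes from a known family. For every fixed $n$, finite mechanisms can make the loss vanish with $\delta$, uniformly over all feasibility constraints, if and only if the family has finite Littlestone dimension. Otherwise, for every $\delta>0$, they cannot guarantee any fixed fraction of the welfare above one half, even with two players.

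# 1 Introduction

Chiesa, Micali and Zhu [CMZ14a] proved that single-parameter domains are robust to Knightian uncertainty: in a weakly dominant-strategy truthful mechanism, a player's undominated reports lie between his smallest and largest candidate values. They proved a similar result for the Vickrey mechanism with non-increasing marginal values [CMZ15]. In combinatorial auctions, however, the VCG mechanism can lose $(2^m-3)\delta$ on valuations of order $2^m\delta$ [CMZ14b]. Their positive result for these auctions needs the further assumption that players minimize regret [CMZ14c]. Which domains, then, admit *some* robust mechanism, and how much uncertainty can it tolerate?

For bounded values, we show that every domain tolerates an inaccuracy of order $1/\log|\mathcal A|$. For combinatorial auctions with a fixed number of players, this raises the tolerance from order $2^{-m}$ to order $1/m$, and we show that no finite mechanism tolerates more. The obstruction is a long chain of nested demands. Next, we replace the one publicly known set of a single-parameter player by a family of possible sets. There we show that long chains are the *only* obstruction, so that robustness is equivalent to online learnability.

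**Related work.** Meyer-ter-Vehn and Morris [MM11] prove that robust implementation survives small perturbations of one-dimensional supermodular environments. Fiat, Karlin, Koutsoupias and Vidali [FKKV12] keep undominated reports near the truth by mixing VCG with a strongly truthful mechanism. Applied bundle by bundle, that device divides its incentive among $2^m$ bundles. Our characterization parallels the equivalence between private and online learning [ALMM19, BLM20], but does not use it.

We borrow several ideas. Our mechanism is a regularized VCG mechanism, as in [HK12], and we dominate a report by clipping it, as in [CMZ14a, CMZ15]. Lemma 5.1 is a cyclic version of the argument behind the Undominated Intersection Lemma of [CMZ12]. The clusters of Section 4.4 are the good sets of Malliaris and Shelah [MS14], whose iterated majorities are studied in [MMM25]. Short lists of nearly optimal hypotheses for Littlestone classes appear in [GGKM21, BGHH25].

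# 2 Model

A *domain* has $n$ players, a finite non-empty set $\mathcal A$ of allocations, and for each player $i$ a compact convex set of valuations $\Theta_i\subseteq[0,1]^{\mathcal A}$ that contains $0$. An outcome is a pair $(A,P)\in\mathcal A\times\mathbb R^n_{\ge0}$, and it gives player $i$ utility $U_i(\theta_i,(A,P))=\theta_i(A)-P_i$. Valuations and utilities extend to lotteries by expectation. We write $\|\cdot\|$ for the supremum norm and $\mathbf 1_S$ for the indicator of a set $S$.

## 2.1 Knightian Valuation Uncertainty

A Knightian player has a set of possible distributions for his valuation. As in [CMZ14a], we replace each distribution by its expectation, and measure utility and welfare by these expected valuations.

**Definition 2.1.** *Player $i$ knows only a* candidate set *$K_i\subseteq\Theta_i$ containing his true valuation. It is* $\delta$-approximate *if $\|\theta-\theta'\|\le\delta$ for all $\theta,\theta'\in K_i$.*

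A single-parameter player has a valuation $t\mathbf 1_S$, where $t\in[0,1]$ and $S$ is publicly known. A *single-value* player (compare [BLP09]) has such a valuation with $S$ ranging over a family. If he may be uncertain about both $t$ and $S$, taking expectations leads to the following domains.

**Definition 2.2.** *In a* set domain, *each $\Theta_i$ is the convex hull of $\{0\}\cup\{\mathbf 1_S:S\in\mathcal S_i\}$, for a family $\mathcal S_i$ of subsets of $\mathcal A$.*

*Let $\mathcal S$ be a family of subsets of a possibly infinite set $X$ of individual outcomes. An* $\mathcal S$-domain *is a set domain in which $\mathcal A$ is a finite subset of $X^n$, and $\mathcal S_i$ consists of the sets $\{A\in\mathcal A:A_i\in S\}$ for $S\in\mathcal S$.*

Here $\mathcal A$ is an arbitrary feasibility constraint. Single-parameter domains correspond to $X=\{0,1\}$ and $\mathcal S=\{\{1\}\}$.

In a *combinatorial auction* of $m$ distinct goods, or a *multi-unit auction* of $m$ identical goods, we take $\Theta_i$ to be all monotone $[0,1]$-valued functions of $i$'s bundle that vanish on the empty bundle. Decomposing a valuation into its level sets shows that both are set domains.

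## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Social welfare.** For a valuation profile $\theta$, let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$.

**Mechanisms.** A mechanism $M$ gives each player a set $V_i$ of pure strategies, or reports, and maps each report profile to a lottery over outcomes with finite expected prices. It is *finite* if all $V_i$ are finite. It is *truthful* if each $\theta_i\in\Theta_i$ has a designated report $\bar\theta_i\in V_i$ that is strictly dominant for a player who knows that his valuation is $\theta_i$. The set $V_i$ may contain other reports as well.

**Undominated strategies.** For mixed strategies of player $i$, write $\sigma\succeq_{K_i}\sigma'$ if

$$U_i(\theta,M(\sigma,v_{-i}))\ge U_i(\theta,M(\sigma',v_{-i}))\qquad\text{for all }\theta\in K_i,\ v_{-i}\in V_{-i}.$$

If one of these inequalities is also strict, then $\sigma$ *dominates* $\sigma'$. Let $\mathsf{UD}_i(K_i)$ be the set of pure strategies that no mixed strategy dominates.

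A *$\delta$-instance* consists of $\delta$-approximate candidate sets $K_i$, true valuations $\theta_i\in K_i$, and reports $v_i\in\mathsf{UD}_i(K_i)$. We define

$$\mathrm{Loss}_\delta(M)=\sup_{\delta\text{-instances}}\big(\mathrm{MSW}(\theta)-\mathbb E\,\mathrm{SW}(\theta,M(v))\big).$$

## 2.3 Littlestone Dimension

Let $G$ be a non-empty class of functions from a set of *questions* to $\{0,1\}$. Consider a complete binary tree with a question at each internal node, whose two outgoing edges stand for the two answers. The class $G$ *shatters* the tree if the answers along each root-to-leaf path are those of some member of $G$.

The *Littlestone dimension* $\mathrm{Ldim}(G)$ is the supremum of the depths of shattered trees. It is finite exactly when $G$ can be learned online with a bounded number of mistakes [Lit88]. We identify a family of sets with its class of indicators.

If a question splits $G$ into two non-empty parts of dimension at least $r$, then $\mathrm{Ldim}(G)\ge r+1$. Hence, when $\mathrm{Ldim}(G)$ is finite, one part of every split has smaller dimension.

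A *ladder* of length $N$ consists of $g_1,\dots,g_N\in G$ and questions $Q_1,\dots,Q_N$ such that $g_l(Q_j)=1$ if and only if $l\le j$.

**Fact 2.3** ([She78]; see [ALMM19, Theorem 3]). *A class has finite Littlestone dimension if and only if its ladders have bounded length.*

In a set domain, the questions are the pairs $(i,S)$ with $S\in\mathcal S_i$, and an allocation $A$ answers them by $h_A(i,S)=\mathbf 1_S(A)$. The *dimension of the domain* is the Littlestone dimension of $H=\{h_A:A\in\mathcal A\}$.

# 3 Results

Our first theorem constructs robust mechanisms.

> **Theorem 1.** *Let $\varepsilon\in(0,1/4]$. A domain has a truthful mechanism with $\mathrm{Loss}_\delta\le7n\varepsilon$, and also a finite mechanism with this guarantee, under either of the following conditions:*
>
> *(a) $\displaystyle\delta\le\frac{\varepsilon^3}{64\,(2+\ln|\mathcal A|)}$;*
>
> *(b) it is a set domain of dimension $D$, and $\displaystyle\delta\le\frac{\varepsilon^3}{3000\,(D+1)^3\ln((D+1)/\varepsilon)}$.*
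>
> *In the truthful mechanism for (a), reports are vectors, and all $v_i\in\mathsf{UD}_i(K_i)$ and $\theta_i\in K_i$ satisfy $\|v_i-\bar\theta_i\|\le60(2+\ln|\mathcal A|)\,\delta/\varepsilon^2$ whenever $K_i$ is $\delta$-approximate.*

Our second theorem limits all finite mechanisms. Say that a domain has *opposed chains of length $N$* if there are sets of allocations $S_1\supseteq\dots\supseteq S_N$ and $T_1\subseteq\dots\subseteq T_N$ such that $\mathbf 1_{S_l}\in\Theta_1$, $\mathbf 1_{T_r}\in\Theta_2$, and

$$S_l\cap T_r\ne\emptyset\iff l\le r .$$

> **Theorem 2.** *Let a domain have opposed chains of length $N\ge16$. Let $J=\lfloor\log_2N\rfloor$ and $\delta\in(0,1/2]$. Then every finite mechanism $M$ satisfies*
> $$\mathrm{Loss}_\delta(M)\ge\min\{8,\delta J\}/64 .$$
> *Moreover, $M$ has a $\delta$-instance with $\mathrm{MSW}=1$ and expected social welfare at most $\frac12+\frac2{\delta J}$.*

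Together they locate the critical inaccuracy for auctions.

> **Corollary 1.** *Let $n\ge2$ and $\delta\in(0,1/2]$, and let $L^*$ be the infimum of $\mathrm{Loss}_\delta$ over finite mechanisms. In a combinatorial auction with $m\ge5$ goods,*
> $$\tfrac1{64}\min\{8,\delta(m-1)\}\le L^*\le28n\big(\delta(2+m\ln(n+1))\big)^{1/3}.$$
> *In a multi-unit auction with $m\ge17$ units,*
> $$\tfrac1{64}\min\{8,\delta\lfloor\log_2(m-1)\rfloor\}\le L^*\le28n\big(\delta(2+n\ln(m+1))\big)^{1/3}.$$
> *So, for fixed $n$, $L^*\to0$ if and only if $\delta m\to0$ in the first case, and $\delta\log m\to0$ in the second.*

They also yield a characterization. Call a family $\mathcal S$ *Knightian robust* if, for all $n$ and $\eta>0$, there is $\delta>0$ such that every $n$-player $\mathcal S$-domain has a finite mechanism with $\mathrm{Loss}_\delta\le\eta$.

> **Theorem 3.** *A non-empty family $\mathcal S$ is Knightian robust if and only if it has finite Littlestone dimension.*
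>
> *If its dimension is infinite, then for all $\delta\in(0,1/2]$ and $\eta>0$ there is a two-player $\mathcal S$-domain in which every finite mechanism has a $\delta$-instance with $\mathrm{MSW}=1$ and expected social welfare at most $\frac12+\eta$.*

**Discussion.** The number of parameters does not determine robustness. The sets of size at most $s$ in an infinite $X$ form a robust family. So do their complements, and so do the affine subspaces of $\mathbb R^s$. Yet the demands "at least $l$ units", described by one integer, do not. For these, with any fixed $\delta>0$ and enough units, a finite mechanism guarantees essentially no more than the one half obtained by letting a random one of the two players choose the allocation.

It is noted in [CMZ14a] that VCG is robust for single-minded bidders who know which bundles they want. That knowledge is needed. If player 1 may want goods $1,\dots,l$ and player 2 goods $r+1,\dots,m$, the resulting set domain has opposed chains of length $m-1$.

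The guarantee of Theorem 1 requires only that players avoid strategies strictly dominated by pure strategies. Theorem 2 assumes nothing about prices, individual rationality, or the form of the reports.

We make no claim of computational efficiency. Corollary 1 determines when the loss vanishes, but leaves its exponent between $1/3$ and $1$. Theorem 3 concerns classes generated by families of sets; we do not characterize arbitrary convex classes of valuations.

# 4 Proof of Theorem 1

## 4.1 Menus

Our mechanism chooses from a list of lotteries, few of which are nearly best at any one profile.

**Definition 4.1.** *Let $0<\gamma\le\varepsilon\le1/4$ and $k\ge1$. An $(\varepsilon,\gamma,k)$-*menu *is a finite set $C$ of* entries, *each with a lottery $y_c$ over $\mathcal A$ and a* bonus *$b_c\in[0,\varepsilon]$. The* merit *of $c$ at a valuation profile $\theta$ is $b_c+\frac1n\mathrm{SW}(\theta,y_c)$. We require that, at every profile:*

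*(M1) the largest merit is at least $\mathrm{MSW}(\theta)/n$;*

*(M2) at most $k$ entries have merit within $3\gamma$ of the largest.*

**Proposition 4.2.** *Given such a menu, let $q=2+\ln k$ and $\kappa=60q/(\varepsilon\gamma)$. There is a truthful mechanism $M$ such that, for every $\delta$ with $\kappa\delta<\gamma$:*

1. *if $K_i$ is $\delta$-approximate, $v_i\in\mathsf{UD}_i(K_i)$ and $\theta_i\in K_i$, then $\|v_i-\bar\theta_i\|\le\kappa\delta$;*
2. *$\mathrm{Loss}_\delta(M)\le7n\varepsilon$;*
3. *some restriction of $M$ to finite strategy sets also has $\mathrm{Loss}_\delta\le7n\varepsilon$.*

The allocations themselves, with zero bonuses, form an $(\varepsilon,\varepsilon,|\mathcal A|)$-menu. So the proposition gives part (a) and the last sentence of Theorem 1. We prove the proposition in Sections 4.2 and 4.3, and construct the menu for part (b) in Section 4.4.

## 4.2 The Mechanism

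**Reports.** Add to $C$ a *default* entry $0$, whose lottery is any fixed allocation and whose bonus is $0$. Let $C_0=C\cup\{0\}$. For a valuation $\theta$, write $\theta(c)=\theta(y_c)$ and $\bar\theta(c)=\theta(c)-\theta(0)$. Player $i$ reports a vector in

$$V_i=\{v\in\mathbb R^{C_0}:\ v(0)=0\text{ and }\|v-\bar\theta\|\le\gamma\text{ for some }\theta\in\Theta_i\}.$$

This set is compact and convex. The reports give each entry $c\in C_0$ the *score*

$$z_c=b_c+\frac1n\sum_iv_i(c)\in[-5/4,\,3/2].$$

**Allocation.** With $t_+=\max\{t,0\}$, define

$$w_0(t)=\frac{\varepsilon}{10}(t+3),\qquad w_c(t)=\Big(\frac{t_+}{\gamma}\Big)^q+\frac{\varepsilon}{10|C|}(t+3)\quad(c\in C).$$

These are continuously differentiable bijections of $\mathbb R$ with positive derivatives. Thus each $z\in\mathbb R^{C_0}$ has a unique $\lambda=\lambda(z)$ with $\sum_{c\in C_0}w_c(z_c-\lambda)=1$, and $\lambda$ is continuously differentiable in $z$. The mechanism runs the lottery $y_c$ with probability

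$$x_c(z)=w_c(z_c-\lambda).$$

Lemma 4.3 below shows that these numbers are positive at every report profile.

**Prices.** Let $W_c$ be an antiderivative of $w_c$, and let

$$\Phi(z)=\min_{\ell\in\mathbb R}\Big\{\ell+\sum_{c\in C_0}W_c(z_c-\ell)\Big\}.$$

The expression in braces is jointly convex in $(z,\ell)$ and is minimized at $\ell=\lambda(z)$. Hence $\Phi$ is convex and $\nabla\Phi=x$. Player $i$ pays

$$P_i=v_i\cdot x(z)-n\Phi(z)+n\Phi(z-v_i/n).$$

This price is non-negative by convexity, and its last term does not depend on $v_i$.

Call an entry $c\in C$ *active* if $z_c>\lambda$. Define the slopes $s_c=w_c'(z_c-\lambda)>0$ and their sum $s=\sum_{c\in C_0}s_c$. The key property is that the default always carries a fixed share of the total slope.

**Lemma 4.3.** *At every report profile:*

1. *all $x_c$ are positive, and the active entries have total probability at least $1-\varepsilon$;*
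2. *every active entry has score greater than $\max_{c\in C}z_c-\gamma$;*
3. *$s_0/s\ge2/\kappa$.*

**Proof.** Let $Z=\max_{c\in C}z_c$. For $\ell\in[Z-\gamma,Z]$ and all $c\in C_0$, we have $z_c-\ell+3\in[1/4,9/2]$. So the linear terms in the numbers $w_c(z_c-\ell)$ are positive, and their sum is at most $\frac92\cdot\frac\varepsilon5<\varepsilon$.

It follows that $\sum_cw_c(z_c-\ell)$ is less than $1$ at $\ell=Z$ and greater than $1$ at $\ell=Z-\gamma$. Thus $Z-\gamma<\lambda<Z$, which gives the first two claims.

Choose $\theta_i\in\Theta_i$ with $\|v_i-\bar\theta_i\|\le\gamma$. Up to a common constant, the scores are within $\gamma$ of the merits at $\theta$. Every active entry therefore has merit within $3\gamma$ of the largest, and by (M2) there are at most $k$ active entries.

The numbers $a_c=(z_c-\lambda)/\gamma$, for $c$ active, satisfy $\sum a_c^q\le1$. By Hölder's inequality, $\sum a_c^{q-1}\le k^{1/q}\le\mathrm e$. Hence $s\le\mathrm eq/\gamma+\varepsilon/5\le3q/\gamma$. Since $s_0=\varepsilon/10$, we get $s_0/s\ge\varepsilon\gamma/(30q)=2/\kappa$. ∎

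## 4.3 Undominated Reports

**Lemma 4.4.** *Let $\kappa\delta<\rho\le\gamma$, $\theta\in\Theta_i$, and $v\in V_i$ with $\|v-\bar\theta\|>\rho$. Obtain $v'$ by moving each $v(c)$ to the nearest point of $[\bar\theta(c)-\rho,\bar\theta(c)+\rho]$. Then $v'\in V_i$, and*

$$U_i(\theta',M(v',v_{-i}))>U_i(\theta',M(v,v_{-i}))$$

*for all $v_{-i}\in V_{-i}$ and all $\theta'$ with $\|\theta'-\theta\|\le\delta$.*

**Proof.** We have $v'(0)=0$ and $\|v'-\bar\theta\|\le\rho\le\gamma$, so $v'\in V_i$. Put $u=v'-v\ne0$. For $t\in[0,1]$ let

$$v^t=v+tu\in V_i,\qquad \Delta^t=\bar\theta-v^t,\qquad \xi_c=\theta'(c)-\theta(c).$$

Let $U(t)$ be the utility of reporting $v^t$ against $v_{-i}$ under the valuation $\theta'$. Up to a constant,

$$U(t)=\sum_{c\in C_0}\big(\theta'(c)-v^t(c)\big)x_c+n\Phi(z).$$

Since $\dot z=u/n$ and $\nabla\Phi=x$, we get $\dot U=\sum_c(\theta'(c)-v^t(c))\,\dot x_c$. Differentiating the equation that defines $\lambda$ gives

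$$\dot x_c=\frac{s_c}{n}\Big(u_c-\frac1s\sum_{d\in C_0}s_du_d\Big).$$

Also, $\theta'(c)-v^t(c)=\Delta^t_c+\xi_c+\theta(0)$. Summing over unordered pairs in $C_0$, we obtain

$$n\dot U=\frac1s\sum_{\{c,d\}}s_cs_d\,(u_c-u_d)\big[(\Delta^t_c-\Delta^t_d)+(\xi_c-\xi_d)\big].\tag{1}$$

Consider first the terms in $\Delta^t$. We have $u_c=\operatorname{sign}(\Delta^0_c)\,(|\Delta^0_c|-\rho)_+$ and $\Delta^t_c=\Delta^0_c-tu_c$. Both are non-decreasing functions of $\Delta^0_c$, and these functions do not depend on $c$. Hence $(u_c-u_d)(\Delta^t_c-\Delta^t_d)\ge0$ for every pair.

Since $u_0=\Delta^t_0=0$, this product for a pair $\{c,0\}$ equals $u_c\Delta^t_c$, which is at least $\rho|u_c|$. So the terms in $\Delta^t$ contribute at least $\rho\,(s_0/s)\sum_cs_c|u_c|$ to (1).

The terms in $\xi$ contribute, in absolute value, at most

$$\frac{2\delta}{s}\sum_{\{c,d\}}s_cs_d\big(|u_c|+|u_d|\big)\le2\delta\sum_cs_c|u_c|.$$

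By Lemma 4.3, $n\dot U\ge2(\rho/\kappa-\delta)\sum_cs_c|u_c|>0$ for all $t$. Therefore $U(1)>U(0)$. ∎

**Proof of Proposition 4.2.** For truthfulness, note that identity (1) holds along any segment in $V_i$. Take $\theta'=\theta$ and $u=\bar\theta-v\ne0$. Then $\xi=0$ and $\Delta^t=(1-t)u$. As $u_0=0$, the vector $u$ is not constant, so $\dot U>0$ for $t<1$. Thus $\bar\theta$ is strictly dominant under $\theta$. In particular, $\bar\theta\in\mathsf{UD}_i(K_i)$ whenever $\theta\in K_i$.

For claim 1, suppose that $\|v_i-\bar\theta_i\|>\kappa\delta$ for some $\theta_i\in K_i$. Lemma 4.4, with $\rho$ slightly above $\kappa\delta$, shows that $v_i$ is dominated.

For claim 2, let $\theta$ be the true profile. We use only that $\|v_i-\bar\theta_i\|\le2\gamma$ for all $i$. Up to a common constant, the scores are then within $2\gamma$ of the merits. By Lemma 4.3, each active entry has merit within $5\gamma$ of the largest. By (M1), its welfare is at least

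$$\mathrm{MSW}(\theta)-n(5\gamma+\varepsilon)\ge\mathrm{MSW}(\theta)-6n\varepsilon.$$

The other entries have total probability at most $\varepsilon$, and each loses at most $n$. The expected loss is therefore at most $7n\varepsilon$.

For claim 3, apply Lemma 4.4 with $\rho=\gamma$. The gain from replacing $v$ by $v'$ is continuous in $(\theta,\theta',v,v_{-i})$. It is positive on the compact subset of $\Theta_i^2\times V_i\times V_{-i}$ where $\|\theta-\theta'\|\le\delta$ and $\|v-\bar\theta\|\ge2\gamma$. So on that subset it is at least some $\zeta>0$.

By uniform continuity, there is a finite $V_i'\subseteq V_i$ such that each report in $V_i$ has a substitute in $V_i'$ that changes $i$'s utility by less than $\zeta$, for all his valuations and all opposing reports. Restrict $M$ to the sets $V_i'$. If $\theta\in K_i$ and $\|v-\bar\theta\|\ge2\gamma$, then $v$ is strictly dominated by the substitute of $v'$. The argument for claim 2 now applies. ∎

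## 4.4 Menus from the Littlestone Dimension

It remains to replace $|\mathcal A|$ by a function of the dimension. Whenever many entries are nearly tied, we will have an entry that imitates the average of some of them and carries a larger bonus. A large tie then cannot occur at the top.

Fix a set domain of dimension $D$, with its class $H$ from Section 2.3. Let

$$\gamma=\frac{\varepsilon}{4(D+1)},\qquad\tau=\frac{\gamma}{2(D+1)},\qquad k=(D+1)\tau^{-D}.$$

A set $G$ of at least two Boolean functions on the questions is a *cluster* with *center* $h$ if, on each question, at most $\tau|G|$ members of $G$ disagree with $h$. The center is a Boolean function that need not belong to $G$ or to $H$. Let $H_0=H$, and let $H_{r+1}$ be the set of centers of clusters contained in $H_r$. These sets are finite, because there are finitely many questions.

**Lemma 4.5.** *$H_{D+1}$ is empty, and each non-empty $H_r$ has Littlestone dimension at most $D$.*

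**Proof.** For a set $E$ of questions, let $H[h,E]$ be the set of members of $H$ that agree with $h$ on $E$. We claim:

> If $h\in H_r$ and $|E|+r\le2D+2$, then $H[h,E]$ is non-empty and has dimension at least $r$.

This is clear for $r=0$. Let $r\ge1$, and let $h$ be the center of a cluster $G\subseteq H_{r-1}$. Since $\tau|E|<1/2$, more than half of $G$ agrees with $h$ on all of $E$. So two distinct members $g,g'$ of $G$ do.

Let $Q$ be a question on which $g$ and $g'$ differ. It splits $H[h,E]$ into $H[g,E\cup\{Q\}]$ and $H[g',E\cup\{Q\}]$. By induction, both are non-empty and have dimension at least $r-1$. The claim follows.

Taking $E=\emptyset$ and $r=D+1$ shows that $H_{D+1}$ is empty. For $r\le D$, the claim shows that on any $D+1$ questions, each member of $H_r$ agrees with some member of $H$. So a tree of depth $D+1$ shattered by $H_r$ would be shattered by $H$, which is impossible. ∎

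**Lemma 4.6** (after [MS14]). *If a finite class $G$ has $\mathrm{Ldim}(G)\le j$ and $|G|>\tau^{-j}$, then $G$ contains a cluster.*

**Proof.** We use induction on $j$. For $j=0$ there is no such class, since two distinct functions already have dimension $1$. Let $j\ge1$. If $G$ is not a cluster centered at its pointwise majority, then some question splits it into two parts of size greater than $\tau|G|>\tau^{-(j-1)}$. One of them has dimension at most $j-1$, and so contains a cluster. ∎

**Lemma 4.7.** *The domain has an $(\varepsilon,\gamma,k)$-menu.*

**Proof.** The entries are the pairs $(r,h)$ with $0\le r\le D$ and $h\in H_r$. We call $r$ the *rank* of the entry, and give it the bonus $4\gamma r\le\varepsilon$.

The lottery $y_{0,h}$ is a fixed allocation $A$ with $h_A=h$. To define $y_{r+1,h}$, fix one cluster in $H_r$ with center $h$, and mix the lotteries $y_{r,g}$ of its members uniformly. By induction on $r$, every question $(i,S)$ satisfies

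$$\big|y_{r,h}(S)-h(i,S)\big|\le r\tau,\tag{2}$$

where $y(S)$ denotes the probability of $S$ under $y$.

Allocations with the same answers have the same welfare at every profile. So the entries of rank $0$ give (M1).

Suppose that (M2) fails at some profile. Then, for some $r$, more than $\tau^{-D}$ entries of rank $r$ have merit within $3\gamma$ of the largest. By Lemmas 4.5 and 4.6, their functions contain a cluster $G$. Its center $h$ lies in $H_{r+1}$, so $r+1\le D$. By (2) and the definition of a cluster, every question $(i,S)$ satisfies

$$\Big|y_{r+1,h}(S)-\frac1{|G|}\sum_{g\in G}y_{r,g}(S)\Big|\le(r+1)\tau+\tau+r\tau\le2D\tau<\gamma.$$

In a set domain, $\frac1n\mathrm{SW}(\theta,y)$ is a combination of the numbers $y(S)$ with non-negative coefficients of total at most $1$. The bonus of $(r+1,h)$ exceeds that of rank $r$ by $4\gamma$. So the merit of $(r+1,h)$ exceeds the average merit of the entries $(r,g)$, $g\in G$, by more than $3\gamma$. It then exceeds the largest merit, a contradiction. ∎

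For this menu, $1/\tau=8(D+1)^2/\varepsilon$. Since $\varepsilon\le1/4$,

$$q=2+\ln(D+1)+D\ln\frac1\tau\le(D+1)\ln\frac1\tau\le3(D+1)\ln\frac{D+1}{\varepsilon}.$$

Therefore

$$\frac\gamma\kappa=\frac{\varepsilon\gamma^2}{60q}\ge\frac{\varepsilon^3}{2880\,(D+1)^3\ln((D+1)/\varepsilon)}.$$

Condition (b) thus implies $\kappa\delta<\gamma$, and Proposition 4.2 completes the proof of Theorem 1. ∎

# 5 Proof of Theorem 2

We select undominated strategies under which, as one player's demand moves along his chain, the allocation changes by only $O(1/\delta)$ in total. Serving both players would require it to change at each of $J$ scales.

## 5.1 A Cycle of Undominated Strategies

**Lemma 5.1.** *Let $K^1,\dots,K^N$ be finite candidate sets of player $i$ in a finite mechanism. There are mixed strategies $\sigma_1,\dots,\sigma_N$, with $\sigma_{N+1}=\sigma_1$, such that each $\sigma_l$ is supported on $\mathsf{UD}_i(K^l)$ and satisfies $\sigma_l\succeq_{K^l}\sigma_{l+1}$.*

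**Proof.** Fix $l$ and a pure strategy $v$. The mixed strategies $\sigma\succeq_{K^l}v$ form a non-empty compact set. Let $R_lv$ be one that maximizes the sum of $i$'s utilities over all $\theta\in K^l$ and $v_{-i}\in V_{-i}$.

If its support contained a dominated strategy, replacing that strategy by one that dominates it would preserve the constraint and increase the sum. So $R_lv$ is supported on $\mathsf{UD}_i(K^l)$.

Extend $R_l$ linearly to mixed strategies, so that $R_l\sigma\succeq_{K^l}\sigma$ for all $\sigma$. The composition $R_1R_2\cdots R_N$ is the transition map of a finite Markov chain, and so has a stationary distribution $\sigma_{N+1}$. Put $\sigma_l=R_l\sigma_{l+1}$ for $l=N,\dots,1$. ∎

Fix a finite mechanism and a number $\beta\in(0,1/2]$. Give players 1 and 2, respectively, the candidate sets

$$K^l=\{\beta\mathbf 1_{S_l}\}\cup\{\beta\mathbf 1_{S_l}+\delta\mathbf 1_{S_j}:1\le j\le N\},$$

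$$L^r=\{\beta\mathbf 1_{T_r}\}\cup\{\beta\mathbf 1_{T_r}+\delta\mathbf 1_{T_j}:1\le j\le N\}.$$

They are $\delta$-approximate. They lie in $\Theta_1$ and $\Theta_2$, because these sets are convex and contain $0$, and $\beta+\delta\le1$. Every other player has candidate set $\{0\}$ and plays a fixed undominated strategy.

Apply Lemma 5.1 to $K^1,\dots,K^N$ to get strategies $\sigma_l$ of player 1. Apply it to $L^N,\dots,L^1$ to get strategies $\sigma'_r$ of player 2, with $\sigma'_r\succeq_{L^r}\sigma'_{r-1}$ and $\sigma'_0=\sigma'_N$.

Let $x_{l,r}$ be the distribution of the allocation under $(\sigma_l,\sigma'_r)$, and put

$$f(l,r)=x_{l,r}(S_l),\qquad g(l,r)=x_{l,r}(T_r).$$

Let $F(l,r)$ and $G(l,r)$ be the expected utilities of players 1 and 2 under these strategies, for the valuations $\beta\mathbf 1_{S_l}$ and $\beta\mathbf 1_{T_r}$.

**Lemma 5.2.** *For each $r$, $F(\cdot,r)$ is non-increasing and varies by at most $\beta$. For each $l$, $G(l,\cdot)$ is non-decreasing and varies by at most $\beta$. Moreover, whenever $l<j\le r$,*

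$$f(j,r)+g(l,j-1)\le1+\frac{F(l,r)-F(j,r)}{\delta}+\frac{G(l,r)-G(l,j-1)}{\delta}.\tag{3}$$

**Proof.** Fix $r$, and let $\xi$ be $0$ or one of the functions $\delta\mathbf 1_{S_j}$. For $l<N$, apply $\sigma_l\succeq_{K^l}\sigma_{l+1}$ at the valuation $\beta\mathbf 1_{S_l}+\xi$, against $\sigma'_r$. Since $S_l\supseteq S_{l+1}$, we get

$$F(l,r)+\xi\cdot x_{l,r}\ge F(l+1,r)+\xi\cdot x_{l+1,r}.\tag{4}$$

With $\xi=0$, this says that $F(\cdot,r)$ is non-increasing. Applying $\sigma_N\succeq_{K^N}\sigma_1$ at the valuation $\beta\mathbf 1_{S_N}$ gives $F(N,r)\ge F(1,r)-\beta$.

With $\xi=\delta\mathbf 1_{S_j}$, chaining (4) from $l$ up to $j$ gives

$$f(j,r)\le x_{l,r}(S_j)+\frac{F(l,r)-F(j,r)}{\delta}.$$

The same argument for player 2 gives the claims about $G$, together with

$$g(l,j-1)\le x_{l,r}(T_{j-1})+\frac{G(l,r)-G(l,j-1)}{\delta}.$$

The sets $S_j$ and $T_{j-1}$ are disjoint, so adding the last two inequalities gives (3). ∎

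## 5.2 Averaging over Scales

For $0\le p\le J$, let $\mathcal I_p$ be the set of intervals $[l,r]\subseteq\{1,\dots,N\}$ with $2^p$ elements. Let

$$N_p=|\mathcal I_p|=N-2^p+1,\qquad B_p=\sum_{[l,r]\in\mathcal I_p}\big(f(l,r)+g(l,r)\big).$$

For $p\ge1$, sum (3) over all $[l,r]\in\mathcal I_p$, with $j=l+2^{p-1}$. Let $E_p$ be the total of the two fractions on the right.

The right halves $[j,r]$ run through all but $2^{p-1}$ members of $\mathcal I_{p-1}$, and so do the left halves $[l,j-1]$. Since $f,g\le1$,

$$B_{p-1}\le N_p+2^p+E_p=N_{p-1}+2^{p-1}+E_p.\tag{5}$$

For a fixed $r$, the differences $F(r-2^p+1,r)-F(r-2^{p-1}+1,r)$ telescope over the $p\ge1$ with $2^p\le r$. By Lemma 5.2, their sum is at most $\beta$. The same holds for the differences of $G$ with $l$ fixed. Hence $\sum_{p=1}^JE_p\le2N\beta/\delta$, and summing (5) gives

$$\sum_{p=0}^{J-1}B_p\le\sum_{p=0}^{J-1}N_p+N+\frac{2N\beta}{\delta}.$$

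For $p<J$ we have $N_p\ge N/2$. So some interval $[l,r]$ satisfies

$$f(l,r)+g(l,r)\le1+\frac{2+4\beta/\delta}{J}.$$

Let the candidate sets be $K^l$ and $L^r$, and let the true valuations be $\beta\mathbf 1_{S_l}$ and $\beta\mathbf 1_{T_r}$. Since $l\le r$, the maximum social welfare is $2\beta$. The expected welfare under $(\sigma_l,\sigma'_r)$ is $\beta(f(l,r)+g(l,r))$, and some pure profile in their support does no better. That profile is undominated. We have thus found a $\delta$-instance with

$$\mathrm{MSW}=2\beta,\qquad\mathbb E\,\mathrm{SW}\le\beta\Big(1+\frac{2+4\beta/\delta}{J}\Big).$$

Taking $\beta=1/2$ gives $\mathrm{MSW}=1$ and $\mathbb E\,\mathrm{SW}\le\frac12+\frac{1+1/\delta}{J}\le\frac12+\frac2{\delta J}$.

Taking $\beta=\min\{1/2,\delta J/16\}$ and using $J\ge4$ gives $(2+4\beta/\delta)/J\le3/4$. The loss is then at least $\beta/4=\min\{8,\delta J\}/64$. This proves Theorem 2. ∎

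# 6 Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Let $\varepsilon=4(\delta(2+\ln|\mathcal A|))^{1/3}$. If $\varepsilon\le1/4$, Theorem 1(a) gives $L^*\le7n\varepsilon$. Otherwise this bound exceeds $n$ and holds trivially. The upper bounds follow, since $|\mathcal A|=(n+1)^m$ for distinct goods and $|\mathcal A|\le(m+1)^n$ for identical goods.

In a multi-unit auction, let $S_l$ consist of the allocations that give player 1 at least $l$ units. Let $T_r$ consist of those that give player 2 at least $m-r$ units. For $1\le l,r\le m-1$, these are opposed chains.

In a combinatorial auction, let good $j$ count as $2^{j-1}$ units. Every split of the $2^m-1$ units between two players is realized by a split of the goods. So the same construction gives opposed chains of length $2^m-2$, for which $J=m-1$. Theorem 2 now gives both lower bounds. ∎

**Proof of Theorem 3.** Suppose that $\mathcal S$ has finite Littlestone dimension. Let $X^*$ be the dual class, consisting of the functions $S\mapsto\mathbf 1_S(a)$ on $\mathcal S$, for $a\in X$. Exchanging functions with questions and reversing the order turns a ladder of $X^*$ into a ladder of $\mathcal S$. By Fact 2.3, $D^*=\mathrm{Ldim}(X^*)$ is finite.

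We claim that every $n$-player $\mathcal S$-domain has dimension at most $nD^*$. Take a tree shattered by its class $H$, and represent each question by a player and a member of $\mathcal S$. Walk down from the root, keeping for each player $i$ the subclass $G_i\subseteq X^*$ consistent with the answers to $i$'s questions so far.

Because the tree is shattered, each question of player $i$ splits $G_i$ into two non-empty parts. Follow an answer whose part has smaller dimension. The sum $\sum_i\mathrm{Ldim}(G_i)$ starts at $nD^*$, falls at every step, and stays non-negative. This proves the claim.

Theorem 1(b), with $\varepsilon=\min\{1/4,\eta/(7n)\}$, now gives one $\delta>0$ that works for all $n$-player $\mathcal S$-domains. So $\mathcal S$ is Knightian robust.

Suppose instead that $\mathcal S$ has infinite dimension. By Fact 2.3, for every $N$ there are $a_1,\dots,a_N\in X$ and $Y_1,\dots,Y_N\in\mathcal S$ with $a_j\in Y_l$ if and only if $l\le j$. Consider the two-player $\mathcal S$-domain with allocations

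$$A^j=(a_j,\,a_{N+1-j}),\qquad 1\le j\le N.$$

For player 1, the set $Y_l$ induces $S_l=\{A^j:j\ge l\}$. For player 2, the set $Y_{N+1-r}$ induces $T_r=\{A^j:j\le r\}$. These are opposed chains of length $N$.

Given $\delta$ and $\eta$, choose $N\ge16$ with $\lfloor\log_2N\rfloor\ge2/(\delta\eta)$. Theorem 2 gives the required instance for every finite mechanism. In particular, $\mathcal S$ is not Knightian robust. ∎
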